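# An Optimal Regret Reduction from Apprenticeship Learning to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Syed and Schapire bounded the value that an apprentice loses to an expert in terms of the *error* of a classifier trained on the expert's actions. If the expert randomizes, this error stays bounded away from zero however many demonstrations are collected. We replace it by the *regret* $r$, the error in excess of the Bayes error. Our reductions give the actions random weights before calling the classification algorithm, and they output a deterministic policy. With horizon $H$, $K$ actions, values in $[0,B]$ and an expert whose suboptimality is at most $\Delta$, the expected loss is

$$O\Big(\sqrt{\Delta\, BHr\log(HK)}+BHr\log(HK)\Big).$$

We prove a lower bound that matches this in every parameter, including the logarithm. It applies to reductions that fix their classification problems in advance, and also to adaptive reductions whose example weights ignore the state. So the best possible dependence on the regret is $\sqrt r$ for arbitrary experts and $r$ for near-optimal ones.

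## 1 Introduction

In *apprenticeship learning* [1], an apprentice watches an expert act in a Markov Decision Process (MDP) and tries to do as well as the expert, without ever seeing a reward. The simplest method is to train a classifier that predicts the expert's action from the state. Syed & Schapire [2] analyzed this method for stochastic experts. Suppose that rewards lie in $[0,R^{\max}]$, the horizon is $H$, and the classifier has error $\epsilon$ at each step. They showed that the apprentice loses at most $2\sqrt\epsilon H^2R^{\max}$, and at most $\Delta+4\epsilon H^3R^{\max}$ if the expert is within $\Delta$ of optimal. They concluded that good experts are easier to imitate.

Classification error has two shortcomings here. First, it charges the apprentice for the expert's own randomness. An optimal expert who tosses a coin between two equally good actions forces $\epsilon\ge1/2$, and then the bounds say nothing. This is the very example that motivates the second bound in [2]. Second, error does not in fact separate good experts from bad ones. The bound $\epsilon H^2R^{\max}$ holds for every expert, and its order is attained by optimal experts [3, 4].

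We therefore measure a classifier by its *regret* $r$, which is its error minus the least error of any classifier. Regret can tend to zero however random the expert is. The reduction has to change as well, since the usual one can lose half of the available reward when the regret is exponentially small in $H$.

We prove three theorems. Write $B=HR^{\max}$, and let $K$ be the number of actions. The first theorem shows that a small change suffices: weight each action by the reciprocal of an exponential random variable, and train one classifier per step as before. Up to logarithmic factors, the loss is then $\sqrt{\Delta BHr}+BHr$. The second theorem uses a few classifiers per step, each allowed to abstain, and obtains the bound in the abstract. A special case is

$$\Delta+O\big(rH^2\log(HK)R^{\max}\big),$$

which is the good-expert bound of [2] with regret in place of error and $H^2\log(HK)$ in place of $H^3$. The third theorem is the matching lower bound. It shows that, once regret is the measure, good experts really are easier to imitate.

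## 2 Related Work

Ross & Bagnell [3] proved the bound $\epsilon H^2R^{\max}$ for deterministic experts and showed that it is tight. Rajaraman *et al* [4, Lemma 4.3] extended it to stochastic experts, with total variation distance in place of $\epsilon$. For a deterministic apprentice that distance equals the classification error, so their lemma is the best guarantee under the hypothesis of [2]. It remains better than ours, by a logarithmic factor or more, when the expert is deterministic and error and regret coincide.

Foster, Block & Misra [5] handle stochastic experts by reducing to density estimation under the logarithmic loss, and obtain variance-dependent bounds in terms of Hellinger distance. For contextual bandits, Joshi *et al* [6] give sample bounds that interpolate between slow and fast rates according to the expert's suboptimality. Our bounds have the same shape. Those works need a model of the expert's action probabilities or of the reward, while we need only a black-box classifier. Our optimality claim concerns the dependence on that classifier's regret, and is not a claim about minimax sample complexity. Sekhari *et al* [7] and Sriraman *et al* [8] show that competing with the *denoised* version of a noisy expert can take exponentially many demonstrations. The example that opens Section 4 rests on the same phenomenon.

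Regret reductions are well established in supervised learning [9]. The closest to ours is the Probing reduction of Langford & Zadrozny [10], which estimates a binary class probability from classifiers trained with different class weights. Wu, Zhang & Liu [11] use class weights in the multiclass case, and Schervish [12] represents binary proper losses as mixtures of weighted errors. Such estimates can be inserted into the bounds above to get some polynomial dependence on regret. For two actions, Probing followed by [4] gives $O(BH\sqrt r)$. Our contribution is the optimal rate, for any number of actions, attained without estimating any probability.

We borrow several tools. Sampling by maximizing randomly perturbed scores is the Gumbel-max method [13, 14]. The abstention label is Chow's reject option [15]. Lemma 1 uses a total variance argument of the kind found in Azar *et al* [16], and Lemma 5 uses a generalized entropy in the sense of DeGroot [17].

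## 3 Preliminaries

The MDP has horizon $H$, a possibly infinite state space $\mathcal S$, and an action set $\mathcal A$ of size $K\ge2$. All maps are assumed measurable. The unknown reward satisfies $0\le R(s)\le R^{\max}$, and $B=HR^{\max}$. Our upper bounds use only the fact that all value functions lie in $[0,B]$.

A policy $\pi$ takes action $a$ in state $s$ at time $t$ with probability $\pi_t(s,a)$. If it is deterministic, we write $\pi_t(s)$ for its action. Its value functions are $V^\pi_t(s)$ and $Q^\pi_t(s,a)$, with $V^\pi_{H+1}=0$, and $V(\pi)$ is its expected total reward. Let $\pi^*$ be optimal from every state and time, with value functions $V_t^*$ and $Q_t^*$. The expert follows $\pi^E$ and has *suboptimality* $\Delta=V(\pi^*)-V(\pi^E)$. The law of the expert's state-action pair at time $t$ is $D^E_t$.

The apprentice's policy $\pi^A$ depends on the demonstrations and on random choices made during training. Its *loss* is $V(\pi^E)-\mathbb E\,V(\pi^A)$.

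We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. For a distribution $p$ on $\mathcal A$ and a vector $x\in\mathbb R^{\mathcal A}$, the mean and variance of $x_a$ under $a\sim p$ are $\langle p,x\rangle$ and $\mathrm{Var}_p(x)$.

## 4 Details and Justification of the Reductions

We first show why the usual reduction fails. Take a chain of $n=\lfloor H/2\rfloor$ states. Action $0$ moves along the chain, and from the last state it leads to an absorbing trap. All other actions lead to a safe absorbing state. Every state except the trap pays $R^{\max}$. The expert acts uniformly in the first $n-1$ states, plays $1$ in the last, and plays $0$ once absorbed. This expert is optimal. The classifier that always predicts $0$ has regret $K^{-(n-1)}$ at time $n$ and no regret at any other time, yet it loses at least $B/2$.

We allow a reduction to reweight and relabel its examples. A *problem* is a pair $(t,M)$, where $M:\mathcal A\times\mathcal Y\to[0,\infty)$ and $\mathcal Y$ is a finite label set. A pair $(s,a)\sim D^E_t$ yields, for each $y$, the example $(s,y)$ with weight $M(a,y)$. After division by

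$$Z_t(M)=\mathbb E_{(s,a)\sim D^E_t}\sum_y M(a,y),$$

the weights define an ordinary classification distribution, which can be sampled by rejection [18]. For $v\in[0,\infty)^{\mathcal A}$ let

$$\Phi_M(v)=\max_y\sum_a v_aM(a,y),\qquad \mathrm{reg}_M(v,y)=\Phi_M(v)-\sum_av_aM(a,y).$$

The error of a classifier $h:\mathcal S\to\mathcal Y$ on this distribution exceeds the Bayes error by

$$\mathrm{Reg}_t(M,h)=\frac{\mathbb E_{s\sim D_t^E}\ \mathrm{reg}_M\big(\pi^E_t(s,\cdot),h(s)\big)}{Z_t(M)},$$

where $0/0=0$.

In both of our reductions, each call to the classification algorithm uses fresh independent exponential variables $(X_a)_{a\in\mathcal A}$ of mean one. Entries of $M$ that are not mentioned are zero. Fix $r\in(0,1)$.

**Reduction I.** For each $t$, submit one problem with $\mathcal Y=\mathcal A$ and $M(a,a)=w_a=1/X_a$. Let $\pi^A_t$ be the classifier returned.

**Reduction II.** Given $\gamma\in(0,1]$, set

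$$\lambda=\frac{136}\gamma,\qquad b=\frac6{HK\lambda},\qquad N=\lceil4\ln(1/r)\rceil .$$

For each $t$, submit $N$ problems with $\mathcal Y=\mathcal A\cup\{\bot\}$, $M(a,a)=w_a=1/(X_a+b)$ and $M(a,\bot)=1$. Let $\pi^A_t(s)$ be the first of the $N$ predictions at $s$ that differs from $\bot$. If there is none, use a fixed default action.

The calls may share demonstrations, but they use independent internal randomness. Our one assumption is that a certain weighted average of their regrets is small. The average involves a factor $\omega$, used only in the analysis, that discounts problems with extreme weights:

$$\omega=\mathbf 1\{\max_aw_a\le K/r\}\ \text{ in Reduction I},\qquad \omega=\min\Big\{1,\frac{HK}{\sqrt{\max_aw_a}}\Big\}\ \text{ in Reduction II}.$$

**Assumption 1.** *For each $t$, the random problem $(t,M)$ and the classifier $h$ returned for it satisfy*

$$\mathbb E\big[\omega Z_t(M)\,\mathrm{Reg}_t(M,h)\big]\le r\,\mathbb E\big[\omega Z_t(M)\big].$$

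This holds whenever the algorithm has expected regret at most $r$ on each problem submitted. Three other situations are worth noting.

First, the hypothesis of [2] implies ours with $r=\epsilon$. Let $h$ have error at most $\epsilon$ under $D^E_t$, and write $p=\pi_t^E(s,\cdot)$. In Reduction I, return $h$ whatever the weights are. Its regret at $s$ is at most $\sum_{a\ne h(s)}p_aw_a$. In Reduction II, predict $h(s)$ if $w_{h(s)}\ge1$ and $\bot$ otherwise. The regret at $s$ is then at most $\sum_{a\ne h(s)}p_a(1+w_a)$. In both cases the claim follows because the weights are exchangeable and $\omega$ is symmetric in them.

Second, a good density estimate $\hat p$ supplies suitable classifiers. In Reduction I, the prediction $h=\arg\max_a\hat p_aw_a$ satisfies

$$\mathbb E\big[w_a\mathbf 1\{h\ne a\}\big]=\int_0^\infty\frac{e^{-u}-e^{-u/\hat p_a}}u\,du=\ln\frac1{\hat p_a},$$

and so $\mathbb E\,\mathrm{reg}_M(p,h)=\mathrm{KL}(p\,\|\,\hat p)$.

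Third, the assumption can be met with no model of the probabilities. Suppose that a hypothesis class contains the Bayes classifiers of Reduction I, and labels any $m$ states in at most $\Lambda(m)$ ways. By symmetrization and Massart's lemma [19], minimizing the weighted error on $m$ demonstrations gives

$$Z_t(M)\,\mathbb E[\mathrm{Reg}_t\mid M]\le\sqrt{8\ln\Lambda(m)/m}\ \sum_aw_a\sqrt{\Pr(a_t=a)}.$$

Hence any $r\ge\sqrt{8K\ln\Lambda(m)/m}$ is valid. For example, with two actions, halfspaces suffice whenever the expert's probabilities are an unknown monotone function of a linear score. The classification error of such an expert can be close to $1/2$.

## 5 Guarantee for One Classifier per Step

Reduction I has no parameters, and it trains the same number of classifiers, on the same labels, as the reduction of [2]. It adapts by itself to the quality of the expert.

**Theorem 1.** *Let $\ell=4+\ln(K/r)$. If Assumption 1 holds for Reduction I, then*

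$$\mathbb E\,V(\pi^A)\ge V(\pi^E)-8\sqrt{\Delta BHr\ell}-4BHr\ell^2 .$$

Given the demonstrations, $\pi^A_1,\dots,\pi^A_H$ are independent, so $\pi^A_t$ is independent of the state that the apprentice reaches at time $t$. The conditional expectation of $V(\pi^A)$ therefore equals $V(q)$, where $q$ is the stochastic policy

$$q_t(s,a)=\Pr\big(\pi^A_t(s)=a\mid\text{demonstrations}\big).\tag{1}$$

The same is true of Reduction II. We will compare $q$ with $\pi^E$ one state at a time. The first lemma adds up such comparisons, using only the expert's state distributions.

**Lemma 1.** *Let $q$ be a policy, and let $\eta,\zeta\ge0$ satisfy $4\eta+2\zeta\le1$. Suppose that there are $e_t(s)\geq 0$ such that for all $t$, $s$ and $x\in[0,1]^{\mathcal A}$, with $p=\pi^E_t(s,\cdot)$,*

$$\langle q_t(s,\cdot)-p,x\rangle\le\eta\,\mathrm{Var}_p(x)+\frac\zeta H\langle p,x\rangle+e_t(s).$$

*Then $V(\pi^E)-V(q)\le(4\eta+2\zeta)\Delta+2B\sum_t\mathbb E_{s\sim D^E_t}\,e_t(s)$.*

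*Proof.* Rescale so that $B=1$. Define

$$u_t(s)=V^*_t(s)-V^q_t(s),\quad g_t(s,a)=V^*_t(s)-Q^*_t(s,a),\quad x_t(s,a)=V^*_t(s)-Q^q_t(s,a).$$

All three lie in $[0,1]$, and

$$u_t(s)=\langle q_t(s,\cdot),x_t(s,\cdot)\rangle,\qquad x_t(s,a)=g_t(s,a)+\mathbb E[u_{t+1}(s_{t+1})\mid s,a].$$

Let $\bar x_t(s)$ and $\sigma_t^2(s)$ be the mean and variance of $x_t(s,\cdot)$ under $\pi_t^E(s,\cdot)$. Expectations below are along the expert's trajectory. Put $\delta_t=(u_t-\bar x_t)_+$ and $\Gamma=\sum_t\mathbb E\delta_t$.

Telescoping $V_t^*$ gives $\sum_t\mathbb Eg_t=\Delta$. Since $\mathbb E\bar x_t=\mathbb Eg_t+\mathbb Eu_{t+1}$,

$$V(\pi^E)-V(q)=\mathbb Eu_1-\Delta=\sum_t\mathbb E(u_t-\bar x_t)\le\Gamma .$$

Iterating $\mathbb E\bar x_t\le\mathbb Eg_t+\mathbb E\delta_{t+1}+\mathbb E\bar x_{t+1}$ gives $\mathbb E\bar x_t\le\Delta+\Gamma$ for every $t$.

The square function is 2-Lipschitz on $[0,1]$. Together with Jensen's inequality, this gives $x_t^2\le2g_t+\mathbb E[u_{t+1}^2\mid s,a]$ and $\bar x_t^2\ge u_t^2-2\delta_t$. Therefore

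$$\sum_t\mathbb E\sigma_t^2\le\sum_t\mathbb E\big[u_{t+1}^2-u_t^2+2g_t+2\delta_t\big]\le2(\Delta+\Gamma).$$

Now apply the hypothesis to $x=x_t(s,\cdot)$. Its right side is nonnegative, so it bounds $\delta_t(s)$. Summing,

$$\Gamma\le(2\eta+\zeta)(\Delta+\Gamma)+\sum_t\mathbb Ee_t .$$

The lemma follows because $2\eta+\zeta\le1/2$. $\square$

The comparison at a single state uses two elementary facts. Fix $p$, and abbreviate $\mathrm{reg}_M(p,y)$ to $\mathrm{reg}(y)$. For any numbers $(z_y)$, any labels $h,y^*$ and any $\nu\ge0$,

$$z_h\le z_{y^*}+\nu\,\mathrm{reg}(h)+\sum_yF_y,\qquad\text{where } F_y=\big(z_y-z_{y^*}-\nu\,\mathrm{reg}(y)\big)_+ .\tag{2}$$

Indeed, the term $F_h$ alone suffices. Next, if $U$ has density at most $\beta$, then for $d\ge0$, $c>0$ and any $\tau$, direct integration gives

$$\mathbb E\big[(d-c|U-\tau|)_+\mathbf 1\{U\ge\tau\}\big]\le\frac{\beta d^2}{2c}.\tag{3}$$

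The same bound holds with $\mathbf 1\{U\le\tau\}$.

**Lemma 2.** *Fix $p$ and draw the weights of Reduction I. Let $h$ be a random action that may depend on the weights in any way. For all $\lambda>0$ and $x\in[0,1]^{\mathcal A}$,*

$$\mathbb Ex_h-\langle p,x\rangle\le\frac2\lambda\mathrm{Var}_p(x)+\lambda\,\mathbb E[\omega\,\mathrm{reg}(h)]+e^{-\lambda/2}+r .$$

*Proof.* The times $T_a=X_a/p_a$ are independent exponentials with rates $p_a$, and are infinite when $p_a=0$. Let $T$ be their minimum, attained at $y^*$. Then $y^*\sim p$, and $T$ is a mean-one exponential independent of $y^*$. Given $(y^*,T)$, each $T_a-T$ with $a\ne y^*$ is exponential with rate $p_a$. Also $\mathrm{reg}(a)=1/T-1/T_a$.

The event $\{\omega=1,\ T\le\lambda/2\}$ fails with probability at most $r+e^{-\lambda/2}$, and in that case we use $x_h-x_{y^*}\le1$. On the event, we use (2) with $z=x$ and $\nu=\lambda$.

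Suppose $T\le\lambda/2$ and $F_a>0$. Then $1/T-1/T_a<1/\lambda\le1/(2T)$. So $T_a<2T$, and hence $\mathrm{reg}(a)\ge(T_a-T)/(2T^2)$. By (3),

$$\mathbb E\big[F_a\mathbf 1\{T\le\lambda/2\}\mid y^*,T\big]\le p_a(x_a-x_{y^*})_+^2\,T^2/\lambda .$$

To finish, sum over $a$, and use $\mathbb ET^2=2$ and $\sum_{a,a'}p_ap_{a'}(x_a-x_{a'})_+^2=\mathrm{Var}_p(x)$. $\square$

*Proof of Theorem 1.* Let $\lambda\ge2\ell$, so that $\lambda\ge8$ and $e^{-\lambda/2}\le r$. Condition on the demonstrations. By Lemma 2, the policy (1) satisfies the hypothesis of Lemma 1 with $\eta=2/\lambda$, $\zeta=0$ and $e_t(s)=\lambda\rho_t(s)+2r$. Here $\rho_t(s)$ is the conditional expectation of $\omega\,\mathrm{reg}_M(\pi_t^E(s,\cdot),h(s))$. By Assumption 1, its average over the state and the demonstrations is at most

$$r\,\mathbb E[\omega Z_t(M)]\le r\int_{r/K}^\infty\frac{e^{-u}}u\,du\le r(\ell-3).$$

Thus $\mathbb Ee_t\le\lambda r\ell$, and the loss is at most $8\Delta/\lambda+2\lambda BHr\ell$. Take $\lambda=2\ell+2\sqrt{\Delta/(BHr\ell)}$. $\square$

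## 6 Guarantee for Abstaining Classifiers

Reduction II removes every factor of $\ln(1/r)$ from the bound. For the rest of the paper, let

$$L=4+2\ln(HK).$$

**Theorem 2.** *If Assumption 1 holds for Reduction II with parameter $\gamma\in(0,1]$, then*

$$\mathbb E\,V(\pi^A)\ge V(\pi^E)-\gamma\Delta-\frac{1088}{\gamma}BHLr .$$

*In particular, suppose that $\Delta\le\bar\Delta$, and take $\gamma=\min\{1,\sqrt{1088BHLr/\bar\Delta}\}$, with $\gamma=1$ if $\bar\Delta=0$. Then the loss is at most*

$$66\sqrt{\bar\Delta BHLr}+1088\,BHLr .$$

The two changes to the reduction have separate purposes. When all the scores $p_aw_a$ happen to be small, even an action that the expert never plays has little regret. The label $\bot$ has score one, which makes such an action expensive. The shift $b$ biases the Bayes classifier slightly against rare actions, and this bias offsets the mistakes made on problems with very large weights. We have not optimized the constants.

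We keep Lemma 1 and replace Lemma 2. In the next two lemmas, fix $p$ and $x\in[0,1]^{\mathcal A}$, and put $\bar x=\langle p,x\rangle$ and $\sigma^2=\mathrm{Var}_p(x)$. Draw the weights of Reduction II, let $h$ be a random label that may depend on them in any way, and let $\rho=\mathbb E[\omega\,\mathrm{reg}(h)]$.

Define $T_a=(X_a+b)/p_a$ and $T_\bot=1$, and let $T=\min_yT_y\le1$ be attained at $y^*$. Then $\mathrm{reg}(y)=1/T-1/T_y$. Moreover $\Pr(T_a>\tau)=e^{-(p_a\tau-b)_+}$, so $T_a$ has density at most $p_a$. Since $w_a\le1/b$ and $\lambda\ge136$,

$$Kb\le0.05,\qquad\lambda\omega\ge\min\{\lambda,\sqrt{6HK\lambda}\}\ge10,\qquad\frac1\omega\le1+\frac1{HK}\sum_a\sqrt{w_a}.\tag{4}$$

**Lemma 3.** *Let $z_a=x_a-\bar x$ for $a\in\mathcal A$, and let $z_\bot=0$. Then*

$$\mathbb Ez_h\le\lambda\rho+\frac{5\sigma^2}{2\lambda}+\frac{12\bar x}{H\lambda}.$$

*Proof.* Apply (2) with $\nu=\lambda\omega$. We bound the expectations of $z_{y^*}$, of the terms $F_a$, and of $F_\bot$ in turn.

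*The Bayes label.* Since $\sum_{a}(p_{a}\tau-b)_+\ge\tau-Kb$, we have $\Pr(y^*\ne\bot)\ge1-e^{Kb-1}$ and

$$\Pr(y^*=a)\le\int_0^1p_a\mathbf 1\{p_a\tau>b\}\,e^{Kb-\tau}d\tau\le e^{Kb}\Big((1-e^{-1})p_a-e^{-1}\min(b,p_a)\Big).$$

Substitute these into $\mathbb Ez_{y^*}=\sum_ax_a\Pr(y^*=a)-\bar x\Pr(y^*\ne\bot)$. Using $e^{Kb}-1\le\frac43Kb$, we get

$$\mathbb Ez_{y^*}\le(e^{Kb}-1)\bar x-\frac1e\sum_a\min(b,p_a)x_a\le\frac{8\bar x}{H\lambda}-\frac b{2e}\sum_{a:\,p_a>b/2}x_a.\tag{5}$$

*The terms $F_a$.* Let $S_a=\sum_{a'\ne a}\sqrt{w_{a'}}$. Since $\mathbb EX_{a'}^{-1/2}=\sqrt\pi$, we have $\mathbb ES_a\le2K$. Condition on all the weights except $w_a$. Let $y'$ be the best label other than $a$, let $T'=T_{y'}\le1$, and put $d_a=(z_a-z_{y'})_+\le1$.

If $F_a>0$, then $y^*=y'$, and (4) gives $0\le1/T'-1/T_a<1/10$. Hence $T'\le T_a<2T'\le2$, which is possible only if $p_a>b/2$. In this range,

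$$\mathrm{reg}(a)\ge\frac{T_a-T'}{2T'^2},\qquad\frac1\omega\le W:=1+\frac{S_a+(p_aT')^{-1/2}}{HK},$$

where the second bound uses $w_a=1/(p_aT_a)$. The quantity $W$ does not depend on $w_a$. By (3), the conditional expectation of $F_a$ is at most

$$\frac{p_ad_a^2\,WT'^2}\lambda\le\frac{d_a^2}\lambda\Big(p_a+\frac{p_aS_a+1}{HK}\Big).$$

For the first term in parentheses, we use $d_a^2\le2(z_a)_+^2+2(z_{y'})_-^2$. Every action $a'$ has $\Pr(y'=a')\le\Pr(T_{a'}\le1)\le p_{a'}$, so $\sum_ap_a\mathbb Ed_a^2\le2\sigma^2$. For the second term, we use $d_a^2\le x_a$, which holds because $z_{y'}\ge-\bar x$. Since $1/(HK\lambda)=b/6$, this gives

$$\sum_a\mathbb EF_a\le\frac{2\sigma^2}\lambda+\frac{2\bar x}{H\lambda}+\frac b6\sum_{a:\,p_a>b/2}x_a.\tag{6}$$

*The term $F_\bot$.* If $F_\bot>0$, then $y^*$ is an action $a$ with $0\le1/T_a-1<1/10$. In this range,

$$\mathrm{reg}(\bot)\ge1-T_a,\qquad\frac1\omega\le1+\frac{S_a+2p_a^{-1/2}}{HK}.$$

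For each $a$ with $p_a>0$, condition on the other weights and apply (3) with $\tau=1$ and $d=(z_a)_-$. Since $(z_a)_-^2\le\bar x$,

$$\mathbb EF_\bot\le\sum_a\frac{(z_a)_-^2}{2\lambda}\Big(p_a+\frac{2Kp_a+2}{HK}\Big)\le\frac{\sigma^2}{2\lambda}+\frac{2\bar x}{H\lambda}.\tag{7}$$

Add (5), (6) and (7). The negative term in (5) absorbs the last term in (6), because $2e<6$. $\square$

The next lemma passes from one classifier to the list of $N$. The point is that a classifier cannot abstain too often without incurring large regret.

**Lemma 4.** *Take $N$ independent copies of $h$. Let $q$ be the law of the first one that differs from $\bot$, or of the default action if there is none. Then*

$$\langle q-p,x\rangle\le\frac{10\sigma^2}\lambda+\frac{48\bar x}{H\lambda}+4\lambda\rho+r .$$

*Proof.* Let $\kappa=\Pr(h\ne\bot)$. Suppose first that $\kappa\ge1/4$. The default is then used with probability at most $(3/4)^N\le r$. When it is not used, the action has the law of $h$ given $h\ne\bot$. So $\langle q-p,x\rangle\le(\mathbb Ez_h)_+/\kappa+r$, and Lemma 3 gives the claim.

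Now suppose that $\kappa<1/4$. We have $\Pr(T\le1/2)\ge1-e^{Kb-1/2}>0.35$. Thus, with probability at least $0.1$, both $h=\bot$ and $\mathrm{reg}(\bot)\ge1$. By (4) we get $\lambda\rho\ge1$, and the claim is trivial. $\square$

*Proof of Theorem 2.* Condition on the demonstrations, and define $\rho_t(s)$ as in the proof of Theorem 1. By Lemma 4, the policy (1) satisfies the hypothesis of Lemma 1 with $\eta=10/\lambda$, $\zeta=48/\lambda$ and $e_t(s)=4\lambda\rho_t(s)+r$. Here $4\eta+2\zeta=\gamma$. Since $\omega w_a\le\min\{1/X_a,HK/\sqrt{X_a}\}$,

$$\mathbb E[\omega Z_t(M)]\le1+\int_0^{(HK)^{-2}}\frac{HK}{\sqrt u}\,du+\int_{(HK)^{-2}}^\infty\frac{e^{-u}}u\,du\le L-\frac12 .$$

Assumption 1 now gives $\mathbb Ee_t\le4\lambda Lr$. So the loss is at most $\gamma\Delta+8\lambda BHLr$, which is the first claim. The second follows by substituting the stated $\gamma$, since $2\sqrt{1088}<66$. $\square$

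## 7 Lower Bound for Any Oblivious Reduction

Call a reduction *oblivious* if all its problems have the form $(t,M)$ of Section 4, so that the weight of an example does not depend on its state. Such a reduction may use any label sets, and may choose any number of problems adaptively. It may also know the transition probabilities, inspect a fixed finite number $m$ of demonstrations, and output a randomized policy with memory. One-against-all, output codes, Probing and both of our reductions are oblivious.

Some restriction is necessary, because weights that are both adaptive and state-dependent allow boosting [20], which can drive the error far below $r$. At the end of this section we admit state-dependent weights that are fixed in advance.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $H\ge8$, $K\ge2$, $r\in(0,1)$ and $\bar\Delta\in[0,B]$. For every oblivious reduction there are a finite MDP, an expert with $\Delta\le\bar\Delta$, and a classification algorithm with regret at most $r$ on every problem $(t,M)$, such that*

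$$V(\pi^E)-\mathbb E\,V(\pi^A)\ge c\,\min\Big\{B,\ \sqrt{\bar\Delta BHLr}+BHLr\Big\}.$$

The loss never exceeds $B$, so Theorem 2 is optimal up to a constant factor for all these parameter values. The idea of the proof is that two experts can differ at any of about $\log(HK)$ scales, and no single $M$ is sensitive to all of them.

We need a few definitions. Let $n$ be the largest power of two with $n\le H/4$, let $k$ be the largest power of two with $k\le K-1$, and put $J=\log_2(nk)\ge1$. Then $n>H/8$ and $k\ge K/2$, so $5J\ge J+4\ge\log_2(HK)$.

A *comb* has positions $1,\dots,n$. At position $i$, action $0$ advances to the next position, and action $a\in\{1,\dots,k\}$ exits to the *leaf* $(i,a)$. Any other move, including advancing from position $n$, leads to a dead end.

For a distribution $P$ on leaves, define the *flow* $f_i(P)\in[0,\infty)^{\mathcal A}$ as follows. Coordinate $a\in\{1,\dots,k\}$ is $P(i,a)$, coordinate $0$ is the mass of the leaves at positions after $i$, and the other coordinates vanish. The flow is linear in $P$. The policy that plays in proportion to $f_i(P)$ has leaf distribution $P$, and it reaches position $i$ and plays $a$ there with probability $f_i(P)_a$.

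Order the $2^J$ leaves lexicographically. Draw $j$ uniformly from $\{0,\dots,J-1\}$, cut the leaves into $2^j$ equal consecutive blocks, and let $I$ be a uniformly random block. Call its two halves $I^-$ and $I^+$. Let $P_{I,\theta}$ spread mass $\theta$ uniformly over $I^+$ and mass $1-\theta$ uniformly over $I^-$.

Finally, fix an integer $G\ge1$ and let $\delta=1/(2G)$. Independently of $I$, draw $\theta=g\delta$ with probability $\min(g,2G-g)/G^2$, for $g=1,\dots,2G-1$.

**Lemma 5.** *Fix $M$, and let $\bar M=\frac1K\sum_{a,y}M(a,y)$. Let $\hat y_i$ be a label with $\mathrm{reg}_M(f_i(P_{I,\theta}),\hat y_i)=0$. Then*

$$\mathbb E_{I,\theta}\sum_{i=1}^n\Big[\mathrm{reg}_M\big(f_i(P_{I,\theta+\delta}),\hat y_i\big)+\mathrm{reg}_M\big(f_i(P_{I,\theta-\delta}),\hat y_i\big)\Big]\le\frac{4\bar M}{JG^2}.$$

*Proof.* Write $\phi_a=\max_yM(a,y)$, and define

$$\Psi(P)=\sum_{i=1}^n\Big[\sum_af_i(P)_a\,\phi_a-\Phi_M(f_i(P))\Big]\ \ge 0.$$

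Since $\Phi_M(v)\ge v_0\phi_0$, we also have $\Psi(P)\le\sum_{(i,a)}P(i,a)\phi_a$.

Put $\psi(\theta)=\Psi(P_{I,\theta})$. By linearity of the flow and the choice of $\hat y_i$, the $i$th summand in the lemma equals

$$\Phi_M(f_i(P_{I,\theta+\delta}))+\Phi_M(f_i(P_{I,\theta-\delta}))-2\Phi_M(f_i(P_{I,\theta})).$$

The sum over $i$ is therefore $2\psi(\theta)-\psi(\theta+\delta)-\psi(\theta-\delta)$. Summation by parts against the triangular law of $\theta$ gives

$$\mathbb E_\theta\big[2\psi(\theta)-\psi(\theta+\delta)-\psi(\theta-\delta)\big]=\frac{2\psi(1/2)-\psi(0)-\psi(1)}{G^2}.$$

The three values on the right belong to the uniform distributions on $I$, $I^-$ and $I^+$. Let $A_j$ be the average of $\Psi$ over the uniform distributions on the $2^j$ blocks of level $j$. Averaged over $I$, the numerator becomes

$$\frac2J\sum_{j=0}^{J-1}(A_j-A_{j+1})\le\frac{2A_0}J .$$

Finally, $A_0\le\frac1k\sum_{a=1}^k\phi_a\le2\bar M$. $\square$

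*Proof of Theorem 3.* Let $\xi=nJr/8$. We will choose $\mu\in(0,1/2]$ and $G$ so that $\mu\le\xi G^2$. Let $C\ge4m/\delta$ be a positive integer.

*The instance.* With probability $1-\mu$, the episode is spent in an idle state that pays nothing, where the expert acts uniformly. Otherwise the episode receives a *type*, with four independent components: a uniform copy number in $\{1,\dots,C\}$, a uniform delay $o\in\{0,\dots,n-1\}$, the block $I$, and $\theta$. The state records the type and the time. The agent waits $o$ steps, enters a comb, and stays at the leaf or dead end that it reaches. While waiting and after leaving the comb, the expert plays action $0$.

Each type has a hidden sign. If the sign is $+$, the expert follows $P_{I,\theta+\delta}$ and the leaves in $I^+$ are good. If it is $-$, the expert follows $P_{I,\theta-\delta}$ and the leaves in $I^-$ are good. Good leaves pay $R^{\max}$ at times $t>2n$, and there are no other rewards. A good leaf is thus worth $B'=(H-2n)R^{\max}\ge B/2$.

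We always have $\Delta\le\mu B$. If $G=1$, then $\theta=\delta=1/2$, the expert reaches a good leaf in every comb, and $\Delta=0$.

*The classifiers.* On problem $(t,M)$, the algorithm predicts the label $\hat y_i$ of Lemma 5 at position $i$ of a comb, and a Bayes label in all other states. Its answers do not depend on the signs.

At time $t$, each position $i$ corresponds to at most one delay, and that delay has probability $1/n$. Bound the regret under the true sign by the sum of the regrets under both signs. Lemma 5 then gives

$$Z_t(M)\,\mathrm{Reg}_t(M,h)\le\frac\mu n\cdot\frac{4\bar M}{JG^2}\le\frac{r\bar M}2.\tag{8}$$

The idle state alone contributes $(1-\mu)\bar M\ge\bar M/2$ to $Z_t(M)$. So the regret is at most $r$, for every problem and every choice of signs.

*The loss.* Draw the signs independently and uniformly. Consider a type that does not occur in the demonstrations. Its sign is independent of the apprentice's policy. Suppose that this policy reaches $I^+$ and $I^-$ with probabilities $q^+$ and $q^-$. Averaged over the sign, the expert's chance of a good leaf exceeds the apprentice's by

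$$\tfrac12(\theta+\delta-q^+)+\tfrac12(1-\theta+\delta-q^-)\ge\delta .$$

A freshly drawn type occurs in the demonstrations with probability at most $m/C\le\delta/4$, and in that case the difference is at least $-1$. So the average loss is at least

$$\mu B'\delta/2\ge\mu B/(8G),$$

and some fixed choice of signs has at least this loss.

*The parameters.* If $\bar\Delta\le2B\xi$, take $G=1$ and $\mu=\min(\xi,1/2)$. The expert is optimal, and the loss is at least $B\min(\xi,1/2)/8$. In this case $\sqrt{\bar\Delta B\xi}\le\sqrt2B\xi$.

If $\bar\Delta>2B\xi$, take $\mu=\bar\Delta/(2B)$ and $G=\lceil\sqrt{\mu/\xi}\,\rceil\le2\sqrt{\mu/\xi}$. Then $\Delta\le\bar\Delta$, and the loss is at least $\frac1{16}\sqrt{\bar\Delta B\xi/2}$, which exceeds $B\xi/16$.

In both cases the loss is at least a constant times $\min\{B,\sqrt{\bar\Delta B\xi}+B\xi\}$. Since $\xi$ is at least a constant times $HLr$, the theorem follows. $\square$

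State-dependent weights do not help if they are chosen in advance, because the states can be named at random.

**Corollary 1.** *Let the states be points of $[0,1]$. Theorem 3 remains true, with a smaller constant, if the reduction may also submit finitely many problems with bounded weights $M(s,a,y)$, chosen (possibly at random) before it receives any information about the instance.*

*Proof.* Run the construction with $r/2$ in place of $r$. Give each of the $C$ copies its own idle state, and name all states by independent uniform points of $[0,1]$. At state $s$, the algorithm predicts as before, using the matrix $M(s,\cdot,\cdot)$. If the resulting classifier has regret above $r$, the algorithm returns a Bayes classifier instead. By (8), this exception never arises for an oblivious problem.

Fix a state-dependent problem, and let $\bar M=\frac1K\int_0^1\sum_{a,y}M(s,a,y)\,ds$. If $\bar M=0$, all the weights vanish almost surely. Otherwise, consider the two-sign sum that bounds the left side of (8), and the contribution of the idle states to $Z_t(M)$. Each is an average, over the copies, of $C$ independent and identically distributed bounded variables that do not involve the signs. Their means are at most $r\bar M/4$ and at least $\bar M/2$, respectively. By the law of large numbers, the probability of the exception tends to zero as $C\to\infty$.

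A union bound extends this to finitely many problems, and bounded convergence extends it to a random choice of them. So the exception changes the average loss by $o(1)$. Take $C$ large, and fix names and signs for which the loss is at least its average. $\square$
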